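\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\cA}{\mathcal A}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\loc}{loc}
\DeclareMathOperator{\near}{near}
\DeclareMathOperator{\far}{far}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title[Invalid instruments under arbitrary correlation]
{Polynomial-Time Instrumental Variable Estimation under Arbitrary Correlation,
with a Small Random Fraction of Invalid Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

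\begin{document}

\begin{abstract}
When candidate instruments are strongly correlated, a set of them can be
informative although no member is informative given the others. We ask whether
a causal effect can then be estimated without an exponential search for the
invalid instruments. We consider the linear model with $L$ instruments and
sub-Gaussian errors. The instrument matrix may be singular, and the direct
effects may be adversarial, provided that both have norm at most $e^L$. Let
$\I\gg L$ be the first-stage strength that remains after any fixed fraction of
the instruments is controlled for. Suppose that the invalid instruments lie in a
random set, which includes each instrument independently with probability
$\pi\le\exp\{-(\log L)^{0.95}\}$. We give a polynomial-time estimator with error
$O_p\{(1+\pi L^{1/2+o(1)})/\sqrt{\I}+L/\I\}$. Up to the factor $L^{o(1)}$, the
first term is the minimax rate for orthogonal instruments of equal strength.
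The random location cannot be dropped. If the same number of invalid
instruments may be placed arbitrarily, exhaustive search remains consistent,
but no polynomial-time estimator does, unless NP has randomized
quasi-polynomial-time algorithms. The results are asymptotic, and the estimator
does not cover a constant invalid fraction.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Instrumental Variables and Invalid Instruments}
An instrumental variable (IV) analysis estimates the effect of an exposure on
an outcome from the part of the exposure that the instruments explain. An
instrument with its own direct effect on the outcome is \emph{invalid}. If the
invalid instruments were known, they could be entered as covariates in
two-stage least squares (2SLS). When they are unknown, one can search over sets
of instruments \citep{andrews1999,kang2022}, but the number of sets grows
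exponentially.

\subsection{Linkage Disequilibrium}
In Mendelian randomization the instruments are genetic variants, and nearby
variants can be almost collinear. This correlation is called linkage
disequilibrium. Suppose, for example, that every variant has an exact
duplicate. No variant then has any strength given the others, so there is no
adjusted per-instrument estimate on which to base a median or a vote. The
causal effect can still be estimated by treating each pair as a unit. For a
general instrument matrix the units are not evident, since near dependencies
can overlap and can occur at many scales.

\subsection{Existing Methods and TEAM-IV}
The standard fast methods restrict the instrument matrix. The error bound for
sisVIVE uses restricted isometry constants \citep{kang2016}. Hard thresholding
with voting and the confidence interval method start from adjusted
per-instrument estimates \citep{guo2018,windmeijer2021}. The nonconvex method of
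\citet{lin2024} assumes full column rank and a separation condition on the
direct effects.

\citet{alberding2026} proposed TEAM-IV, which homogenizes instrument strengths,
fits penalized models in local windows, and assembles ``teams'' of instruments.
Their ordering theory assumes equal strengths and compound-symmetric
covariance. Their simulations draw the invalid set at random, and show a loss of
accuracy when correlation is combined with heterogeneous strengths. They leave
open the cases of many instruments and complex linkage disequilibrium.

The closest results are in sparse regression. \citet{candes2009} analyze the
lasso for random supports, assuming random signs and incoherent columns.
\citet{kelner2023} adapt the features to a limited number of near dependencies.
\citet{chandrasekaran2025} allow any design and any coefficients on a random
support of size $s$, and bound the prediction error. Their preconditioner sets
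aside about $s^2$ columns, which they prove necessary for preconditioners of
that type. That approach therefore stops at $s\approx\sqrt L$.

\subsection{Overview of the Roster Estimator}
We keep three ideas from TEAM-IV, namely homogenization, teams and local
fitting, but give each a different form. A change of metric first limits the
leverage of every small set of instruments. Teams are then defined as small
sets held together by correlation, whether or not their members are valid. The
estimator maintains a \emph{roster} of suspect teams. It alternates between a
convex fit that favors the roster and a local search that rebuilds it. The
fitted direct effects are finally subtracted from the outcome.

\subsection{Contributions}
We prove two results. Both concern first stages whose strength survives
controlling for any fixed fraction of the instruments.

First, Theorem~\ref{thm:main} handles $L^{1-o(1)}$ randomly located invalid
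instruments in polynomial time. It assumes sub-Gaussian errors and exponential
norm bounds. It needs no rank, eigenvalue or coherence condition, and no model,
sign pattern or separation for the direct effects. Apart from a term of the
order of the usual many-instrument bias, its rate is within $L^{o(1)}$ of the
best possible for orthogonal instruments of equal strength.

Second, Theorem~\ref{thm:hard} shows that, under a standard complexity
assumption, the same number of arbitrarily located invalid instruments defeats
every polynomial-time estimator. A large valid majority is thus enough for
identification but not for computation.

\section{The Roster Method}

We use the model of \citet{kang2016},
\[
y=d\beta^\star+Z\alpha^\star+\epsilon,\qquad d=Z\gamma^\star+\nu,
\]
where $Z\in\R^{n\times L}$ and $\gamma^\star$ are nonrandom. Instrument $j$ is
invalid if $\alpha_j^\star\ne0$. We write $P_Z$ for the projection onto the
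column space of $Z$, and $P_B$ for the projection onto the span of the columns
in $B$. Norms are Euclidean or operator norms unless marked. Limits are taken
along any sequence of models with $L\to\infty$.

\begin{assumption}[Errors and size]\label{ass:err}
The pairs $(\epsilon_i,\nu_i)$ are independent, and
$\E e^{t\epsilon_i},\E e^{t\nu_i}\le e^{t^2/2}$ for all real $t$. Also
$\norm Z\le e^L$ and $\norm{\alpha^\star}\le e^L$.
\end{assumption}

\begin{assumption}[Distributed strength]\label{ass:str}
For some fixed $\eta\in(0,1)$,
\[
\I:=\min_{|B|\le\eta L}\norm{(I-P_B)Z\gamma^\star}^2
\qquad\text{satisfies}\qquad \I/L\longrightarrow\infty .
\]
\end{assumption}

\begin{assumption}[Random location]\label{ass:loc}
The support of $\alpha^\star$ lies in a set $A$ that is independent of $\nu$
and includes each index independently with a known probability
$\pi\in[L^{-3/4},\exp\{-(\log L)^{0.95}\}]$.
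\end{assumption}

The two errors may be correlated. The values of $\alpha^\star$ on $A$ may be
zero, and may be chosen after seeing $A$, $Z$ and the errors. Hence $\pi$ is
only an upper bound on the invalidity rate, and its lower limit is no
restriction. A uniformly random invalid set of size at most $\pi L/2$ can be
embedded in $A$ with probability tending to one.

The method uses the constants
\[
k=\Big\lceil\frac{6\log L}{\log(1/\pi)}\Big\rceil,\quad m=2k^2,\quad
M=2^{25}k^{11},\quad \theta=\frac1M,\quad p=\frac1{\log^2L},\quad
\lambda=m\log L .
\]
The symbol $\Lambda$ denotes a factor $(\log L)^{O(k^{16})}$, which may change
between occurrences. Since $k=O\{(\log L)^{0.05}\}$, we have
$\Lambda=\pi^{-o(1)}=L^{o(1)}$. If $\pi\le L^{-\kappa}$ for a fixed $\kappa>0$,
then $\Lambda$ is a power of $\log L$.

\subsection*{Key stages}
\begin{enumerate}
\item Homogenize the instruments.
\item Construct the teams and the graph that they induce.
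\item Alternately fit the direct effects and rebuild the roster.
\item Estimate the causal effect with a flattened instrument.
\end{enumerate}

\subsection{Homogenizing the instruments}
For a positive definite $L\times L$ matrix $\Sigma$ and an index set $B$, let
$\Sigma/B$ equal $\{(\Sigma^{-1})_{BB}\}^{-1}$ on $B\times B$ and zero
elsewhere. A \emph{$p$-random} set includes each index independently with
probability $p$. Draw independent $p$-random sets $B_1,\dots,B_{L^4}$, and put
\[
\Omega=(Z^\top Z+e^{-2L}I)^{-1},\qquad
\Phi(\Sigma)=\Omega+\frac8{L^4}\sum_i\Sigma/B_i .
\]
Starting from $\Sigma=\Omega$, replace $\Sigma$ by $\Phi(\Sigma)$ until
$\Phi(\Sigma)\preceq2\Sigma$. Then set
\[
V=\Sigma^{-1/2},\qquad \tilde y=V\Omega Z^\top y,\qquad
\tilde d=V\Omega Z^\top d .
\]
The columns of $V$ are the homogenized instruments. Let $E_S$ be the span of
those indexed by $S$, and let $\Pi_S$ be the projection onto $E_S$.

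This is a ridge version, for random subspaces, of known isotropic scalings
\citep{forster2002,auderset2005}. The iteration resembles the one for Lewis
weights in \citet{cohen2015}.

\subsection{Construction of teams}
Two index sets $S,T$ \emph{touch} if $\norm{\Pi_S\Pi_T}>\theta$. In particular,
overlapping sets touch. Every singleton is a \emph{team}. The union of two
disjoint touching teams is a team if it has at most $m$ members, and there are
no other teams. By merging touching pairs, any set of size at most $m$ can be
partitioned into teams of which no two touch.

Join two indices by an edge if they lie in the same team or in two touching
teams. The union of two touching teams is then a clique. Distances between
indices refer to this graph. The distance between two index sets is the least
distance between their members.

An \emph{expansion} is a family $h=(h_T)$, indexed by teams, with $h_T\in E_T$.
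For an expansion $h$ and a vector $\xi\in\R^L$, write
\[
\bar h=\sum_Th_T,\qquad \norm h_1=\sum_T\norm{h_T},\qquad
\norm\xi_*=\max_T\norm{\Pi_T\xi}.
\]

\subsection{Fitting the direct effects and rebuilding the roster}
A \emph{roster} $\cP$ is a family of teams of which no two touch. Start with the
empty roster and carry out the following round $2L+1$ times.

\begin{enumerate}
\item[(a)] \emph{Fit.} Over $b\in\R$, expansions $g$ supported on $\cP$, and
all expansions $f$, solve
\begin{equation}\label{eq:fit}
\min\ \frac{\norm g_1}{2m}+\norm f_1\qquad\text{subject to}\qquad
\norm{\tilde y-b\tilde d-\bar g-\bar f}_*\le\lambda .
\end{equation}
Put $z=g+f$. This is a weighted, grouped Dantzig selector \citep{candes2007}.

\item[(b)] \emph{Form cells.} The \emph{load} $\ell(j)$ is the sum of
$\norm{z_T}$ over teams within distance $2$ of $j$. Discard $j$ if its connected
component in $\{l:\ell(l)\ge\ell(j)\}$ contains an index at distance $M$ from
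$j$. The \emph{cells} are the connected components of the retained indices.

\item[(c)] \emph{Rebuild.} For each cell $C$ put $z_C=\sum_{T\subseteq C}z_T$.
Choose $S_C\subseteq C$ with $|S_C|\le k$ to minimize the Euclidean distance
$\dist(z_C,E_{S_C})$. Partition $S_C$ into teams of which no two touch. These
teams, over all cells, form the next roster.
\end{enumerate}

Teams in different cells do not touch, so step (c) does produce a roster. Every
member of a cell is at distance less than $M$ from a member of least load,
because that member was retained. Any two members of a cell are therefore at
distance less than $2M$. After the last round, set $\widehat\alpha=V^{-1}\bar z$.

\subsection{Estimating the causal effect}
Put $q=\lceil L/(m\log L)\rceil$ and $\tau^2=2\norm{\sum_T\Pi_T}/q$, and define
\[
\cW=\{w\in\operatorname{col}(Z):\norm w\le1,\ \norm{V^{-1}Z^\top w}_*\le\tau\},
\qquad \rho(u)=\max_{w\in\cW}w^\top u .
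\]
Let $w(u)$ be the Euclidean projection of $u$ onto $\rho(u)\cW$. The vector
$\widehat w=w(d)$ is a fitted exposure on which no team has much leverage. The
estimator is
\[
\widehat\beta=\frac{\widehat w^\top(y-Z\widehat\alpha)}{\widehat w^\top d}.
\]

We count operations in exact arithmetic, with matrix decompositions and
second-order cone programs as polynomial-time primitives. The procedure returns
$0$ if it exceeds a fixed polynomial time limit or if the denominator vanishes.

\section{Main Results}

\subsection{Randomly located invalid instruments}

\begin{theorem}[Estimation under arbitrary correlation]\label{thm:main}
The roster estimator runs in time polynomial in $n$ and $L$. Suppose that
Assumptions~\ref{ass:err}--\ref{ass:loc} hold.
\begin{enumerate}
\item[(i)] The error satisfies
\[
|\widehat\beta-\beta^\star|
=O_p\left(\frac{1+\Lambda\pi\sqrt L}{\sqrt{\I}}+\frac L{\I}\right).
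\]
\item[(ii)] Suppose also that $\epsilon_i\sim N(0,\sigma^2)$,
$\pi\le L^{-1/2-\kappa}$ and $\I\ge c\norm{Z\gamma^\star}^2$ for fixed
$\sigma,\kappa,c>0$, and that $\I/L^2\to\infty$. Then
\[
\frac{\widehat w^\top d}{\sigma\norm{\widehat w}}\,(\widehat\beta-\beta^\star)
\overset{d}{\longrightarrow}N(0,1).
\]
\end{enumerate}
\end{theorem}

To interpret the rate, take orthogonal instruments of equal norm and equal,
known strength, with Gaussian errors. The ratio estimates then follow the
Gaussian two-groups model. The minimax rate of \citet{kotekal2024} for its null
location is $(1+\pi\sqrt L)/\sqrt\I$, up to a factor $\sqrt{\log L}$. The first
term in (i) therefore cannot be improved by more than $L^{o(1)}$.

The term $L/\I$ has the order of the many-instrument bias of 2SLS. It is
absorbed by the first term when $\I\ge L^2$, and we do not claim that it is
optimal. In the setting of (ii), the estimator has the same rate as an oracle
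who knows $\alpha^\star$.

\subsection{Arbitrarily located invalid instruments}
Random location is not needed if computing time is unlimited. Suppose that at
most $\eta L/2$ instruments are invalid. Minimize $\norm{P_Z(y-bd-Za)}$ over $b$
and over vectors $a$ with at most $\eta L/2$ nonzero entries. Projecting out the
supports of $a$ and $\alpha^\star$ shows that the minimizer satisfies
\[
|b-\beta^\star|\,(\sqrt\I-\norm{P_Z\nu})\le2\norm{P_Z\epsilon}.
\]
Its error is therefore $O_p(\sqrt{L/\I})$.

\begin{theorem}[Hardness under a large valid majority]\label{thm:hard}
Fix $\eta\in(0,1)$. Consider the models that satisfy Assumption~\ref{ass:err}
and have standard normal $\epsilon_i$, $\nu=0$, $\beta^\star\in\{0,1\}$,
$\I\ge L^5$ and at most $\pi L$ invalid instruments. Suppose that, for all large
$L$, a randomized polynomial-time estimator has error below $1/2$ with
probability at least $2/3$ in every such model.
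\begin{enumerate}
\item[(i)] If $\pi>0$ is fixed, then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\item[(ii)] If $\pi=\exp\{-(\log L)^{0.95}\}$, then every problem in NP has a
randomized quasi-polynomial-time algorithm.
\end{enumerate}
\end{theorem}

The estimator here may have any form, and need not select instruments. The
invalid fraction in (ii) is one that Theorem~\ref{thm:main} permits.

\section{Discussion}
In the range of invalid fractions considered, the computational difficulty
comes from the placement of the invalid instruments relative to the
correlation structure. Once the placement is random, a search over small teams
suffices, whatever the correlations and the direct effects.

Several limitations remain. The constants are very large, so the estimator
establishes what is possible asymptotically and is not proposed for routine
use. We report no numerical study. Assumption~\ref{ass:loc} does not allow
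invalidity to cluster within a genomic region. Nor does the theorem reach a
constant invalid fraction. The majority-invalid settings that motivated TEAM-IV
require restrictions on the direct effects, since otherwise the invalid
instruments can imitate a different causal effect. We leave open whether a
small constant random fraction can be handled in polynomial time for every
instrument matrix.

\section{Appendix A: Properties of the homogenized instruments}

Throughout the appendices $L$ is sufficiently large. We use the matrix Hoeffding
inequality \citep{tropp2012}: the mean of $s$ independent, centered, symmetric
$L\times L$ matrices of norm at most one has norm at least $t$ with probability
at most $2Le^{-st^2/8}$.

\begin{lemma}[Homogenization]\label{lem:hom}
With probability tending to one, the iteration stops in $O(L^2)$ steps and the
following hold.
\begin{enumerate}
\item[(a)] $\Sigma\succeq\Omega$.
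\item[(b)] $\E_B\Pi_B\preceq I/2$, where $B$ is a fresh $p$-random set.
\item[(c)] There is a set $B^\star$ of size $O(L/\log L)$ such that
$\norm{(I-P_{B^\star})Zu}\le\sqrt2\,\norm{Vu}$ for all $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Schur complement formula gives
\[
u^\top(\Sigma/B)u=\min\{v^\top\Sigma v:v_B=u_B\},\qquad
V(\Sigma/B)V=\Pi_B .
\]
Thus $\Sigma\mapsto\Sigma/B$ is monotone and homogeneous of degree one. The
iterates therefore increase, which proves (a).

With probability tending to one, each $B_i$ has at most $2pL$ members and each
index lies in at most a fraction $2p$ of the $B_i$. The matrix
$\Sigma_+=2e^{2L}I$ then satisfies
$\Phi(\Sigma_+)\preceq e^{2L}I+16p\Sigma_+\preceq\Sigma_+$. All iterates
consequently lie between $e^{-2L}I/2$ and $\Sigma_+$. Each step before stopping
at least doubles the determinant, so there are $O(L^2)$ steps. At termination,
$\Sigma\preceq\Phi(\Sigma)\preceq2\Sigma$. With
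$\bar\Pi=L^{-4}\sum_i\Pi_{B_i}$, this gives
\begin{equation}\label{eq:sandwich}
\bar\Pi\preceq I/4,\qquad I\preceq V\Omega V+8\bar\Pi .
\end{equation}

Round the entries of $\Sigma$ to multiples of $e^{-4L}$. The result $\Sigma'$
satisfies $\Sigma/1.1\preceq\Sigma'\preceq1.1\,\Sigma$, and it belongs to a fixed
set of $e^{O(L^3)}$ positive definite matrices. Apply matrix Hoeffding to the
projections associated with each of these. By a union bound, with probability
tending to one they all satisfy
\[
\E_B(\Sigma'/B)\preceq L^{-4}\sum_i\Sigma'/B_i+\tfrac18\Sigma' .
\]
Hence $\E_B(\Sigma/B)\preceq1.21(\frac14+\frac18)\Sigma$, which proves (b).

By matrix Hoeffding again, some average of $O(\log L)$ of the $\Pi_{B_i}$ is
within $1/16$ of $\bar\Pi$. Let $B^\star$ be the union of the corresponding
sets. By \eqref{eq:sandwich}, $\Sigma$ is bounded above by $2\Omega$ plus a
matrix supported on $B^\star\times B^\star$. If $P_{B^\star}w=0$, then
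$Z^\top w$ vanishes on $B^\star$, and so
\[
\norm{V^{-1}Z^\top w}^2\le2w^\top Z\Omega Z^\top w\le2\norm w^2 .
\]
For such $w$ we obtain $w^\top Zu\le\sqrt2\norm w\norm{Vu}$, which proves (c).
\end{proof}

From now on we condition on a matrix $V$ with these properties.

\begin{lemma}[There are few teams]\label{lem:teams}
Each index lies in at most $\Lambda$ teams, $\norm{\sum_T\Pi_T}\le\Lambda$, and
each ball of radius at most $10kM+1$ has at most $\Lambda$ members.
\end{lemma}

\begin{proof}
Let $S_1,S_2,\dots$ be disjoint sets of size at most $m$. Let $v$ be a unit
eigenvector of $\sum_i\Pi_{S_i}$ for its largest eigenvalue $s$. Following
Maurey's sampling argument, take a $p$-random set $B$ and put
\[
u=s^{-1}\sum_i1\{S_i\subseteq B\}\,p^{-|S_i|}\,\Pi_{S_i}v\in E_B .
\]
The terms are independent and $\E u=v$, so $\E\norm{u-v}^2\le p^{-m}/s$.
Lemma~\ref{lem:hom}(b) gives $\E\norm{u-v}^2\ge1/2$. Thus $s\le2p^{-m}$.

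Let $D_t$ be the largest number of teams of size $t$ that contain one index.
Greedy coloring divides the teams of size $t$ into at most $tD_t$ families of
disjoint sets. Therefore
\[
\Big\lVert\sum_{|T|=t}\Pi_T\Big\rVert\le2p^{-m}tD_t .
\]
Taking the trace against $\Pi_S$ shows that a team $S$ touches at most
$2p^{-m}m^2D_t/\theta^2$ teams of size $t$. By the definition of a team,
\[
D_1=1,\qquad D_t\le2p^{-m}m^2\theta^{-2}\sum_{a=1}^{t-1}D_aD_{t-a}.
\]
Induction gives $D_t\le(2p^{-m}m^3\theta^{-2})^{t-1}$. The number of teams
through an index, the norm of $\sum_T\Pi_T$ and the degree of the graph are thus
all $(\log L)^{O(k^4)}$. The bound on balls follows because $kM=O(k^{12})$.
\end{proof}

\section{Appendix B: Null combinations are balanced near a random set}

Put $R=10kM$, and let $\cT_j$ be the family of teams within distance $R$ of $j$.
For a team $T$ and an expansion $h$, define
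\[
\loc_T(h)=\Pi_T\sum_{S\text{ touches }T}h_S .
\]
If the terms of $h$ nearly cancel, the cancellation could involve many distant
teams. The next lemma shows that near $A$ it must be almost entirely local. The
bound is uniform in $h$, which is what permits adversarial direct effects.

\begin{lemma}[Local balance]\label{lem:bal}
Fix $\tilde d$. With probability tending to one over $A$, uniformly in $V$ and
$\tilde d$, the following hold.
\begin{enumerate}
\item[(a)] Every ball of radius $R$ contains at most $k$ members of $A$.
\item[(b)] Whenever $\bar h=t\tilde d+\xi$ with $t\in\R$,
\[
\sum_{j\in A}\max_{T\in\cT_j}\norm{\loc_T(h)}
\le2k\theta\norm h_1+\Lambda\pi L\norm\xi_* .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: moderate correlations.}
Call teams $S,T$ \emph{linked} if $\norm{\Pi_S\Pi_T}>\pi^{1/4}$. Touching teams
are linked. By Lemma~\ref{lem:teams} and a trace bound, a team is linked to at
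most $\Lambda\pi^{-1/2}$ teams. Also $|\cT_j|\le\Lambda$, and a team belongs to
at most $\Lambda$ of the families $\cT_j$.

Fix a team $S$. There are at most $\Lambda\pi^{-1/2}$ indices $j$ for which $S$
is linked to a member of $\cT_j$. The probability that more than $k$ of them lie
in $A$ is at most $(\Lambda\pi^{1/2})^k\le\pi^{k/3}\le L^{-2}$. There are at most
$\Lambda L$ teams, so with probability tending to one this happens for no $S$.
Taking $S$ to be a singleton gives (a).

Define
\[
\near_T(h)=\Pi_T\sum_{S\text{ linked to }T}h_S,\qquad
\far_T(h)=\Pi_T\bar h-\near_T(h),
\]
and put $G_j(h)=\sum_{T\in\cT_j}\norm{\near_T(h)}$ and
$G(h)=\sum_{j\in A}G_j(h)$. A team $S$ that is linked to $T$ but does not touch
it contributes at most $\theta\norm{h_S}$ to $\near_T(h)$. Hence
\begin{equation}\label{eq:G}
\sum_{j\in A}\max_{T\in\cT_j}\norm{\loc_T(h)}\le G(h)+k\theta\norm h_1,
\qquad
\sum_{j=1}^LG_j(h)\le\Lambda\pi^{-1/2}\norm h_1 .
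\end{equation}

\emph{Step 2: weak correlations.}
Fix an orthonormal basis of each $E_T$. Let $F_j(h)$ be the sum of
$|\varphi^\top\far_T(h)|$ over the pairs $(T,\varphi)$ with $T\in\cT_j$ and
$\varphi$ in the basis of $E_T$. With $\delta_j=1\{j\in A\}$, we claim that
\begin{equation}\label{eq:dev}
\E\sup_{\norm h_1\le1}\sum_j(\delta_j-\pi)F_j(h)\le\Lambda\pi^{1/4}.
\end{equation}
Each $F_j$ has at most $\Lambda$ terms. After padding with zero terms, it
suffices to treat one pair $(T_j,\varphi_j)$ for each $j$. Write
$a_j(h)=\varphi_j^\top\far_{T_j}(h)$, and let $\sigma_j$ be independent random
signs. Symmetrization and the contraction principle
\citep[Theorem~4.12]{ledoux1991} give
\[
\E\sup_{\norm h_1\le1}\sum_j(\delta_j-\pi)|a_j(h)|
\le4\,\E\sup_{\norm h_1\le1}\Big|\sum_j\sigma_j\delta_ja_j(h)\Big|
=4\,\E\max_S\Big\lVert\sum_{j}{}'\sigma_j\delta_j\Pi_S\varphi_j\Big\rVert .
\]
The last sum runs over those $j$ for which $T_j$ is not linked to $S$. Consider
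its coordinate along a basis vector $\psi$ of $E_S$. This is a sum of
independent centered terms bounded by $\pi^{1/4}$. By Lemma~\ref{lem:teams}, its
variance is at most $\pi\sum_j(\psi^\top\varphi_j)^2\le\Lambda\pi$. Bernstein's
inequality, applied to the at most $\Lambda L$ coordinates, proves
\eqref{eq:dev}.

The supremum in \eqref{eq:dev} is nonnegative. With probability tending to one
it is therefore at most $\pi^{1/8}$, and also $|A|\le2\pi L$. Since
$\near_T(h)+\far_T(h)=\Pi_T\bar h$, we have
\[
G_j(h)\le F_j(h)+\Lambda\norm{\bar h}_*,\qquad
F_j(h)\le\sqrt m\,G_j(h)+\Lambda\norm{\bar h}_* .
\]
Combining these facts with \eqref{eq:G} yields, for every $h$,
\[
G(h)\le(\pi^{1/8}+\Lambda\pi^{1/2})\norm h_1+\Lambda\pi L\norm{\bar h}_* .
\]
Thus there is a nonrandom $\zeta=\Lambda\pi L$ such that, for every $h$,
\begin{equation}\label{eq:G2}
G(h)\le\tfrac\theta3\big(\norm h_1+\zeta\norm{\bar h}_*\big).
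\end{equation}

\emph{Step 3: the exposure direction.}
Let $h^0$ minimize $\norm{h^0}_1+\zeta\norm{\bar h^0-\tilde d}_*$, and call the
minimum $c_0$. The expansion $h^0$ does not depend on $A$. By \eqref{eq:G},
$\E G(h^0)\le\Lambda\pi^{1/2}\norm{h^0}_1$. Hence $G(h^0)\le\theta c_0/3$ with
probability tending to one.

Let $\bar h=t\tilde d+\xi$, and put $c_1=\norm h_1+\zeta\norm\xi_*$. Minimality
gives $|t|c_0\le c_1$. Applying \eqref{eq:G2} to $h-th^0$, we find
\[
G(h)\le G(h-th^0)+|t|G(h^0)
\le\tfrac\theta3(c_1+|t|c_0)+\tfrac\theta3|t|c_0\le\theta c_1 .
\]
Together with \eqref{eq:G}, this proves (b).
\end{proof}

\section{Appendix C: Each round contracts the error of the roster}

\subsection{Noise and roster error}
By construction,
\[
\tilde y=\beta^\star\tilde d+V\alpha^\star+\xi^0,\qquad
\xi^0=V\Omega Z^\top\epsilon-e^{-2L}V\Omega\alpha^\star .
\]
Lemma~\ref{lem:hom}(a) gives $\norm{V\Omega^{1/2}}\le1$. Hence
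$\norm{V\Omega Z^\top}\le1$, and the last term has norm at most one. A
sub-Gaussian union bound over orthonormal bases of the $E_T$ shows that
$\norm{\xi^0}_*\le\lambda$ with probability tending to one.

We work on this event and on the event of Lemma~\ref{lem:bal}, which applies
because $A$ is independent of $(V,\tilde d)$. The rest of this appendix is
deterministic. Let $N=\Lambda\pi L$ be the value of the last term in
Lemma~\ref{lem:bal}(b) when $\norm\xi_*=2\lambda$.

Join two members of $A$ if their distance is at most $10M$, and call the
resulting components $A_a$ \emph{groups}. Different groups are more than $10M$
apart. By Lemma~\ref{lem:bal}(a), each group has at most $k$ members. For an
index set $S$, let $y_S\in E_S$ be the product of $V$ with the restriction of
$\alpha^\star$ to $S$.

A roster $\cP$ has \emph{error at most $U$} if there are subfamilies
$\cP_a\subseteq\cP$ with two properties. First, the teams of $\cP_a$ have at most
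$k^2$ members in total, all within distance $2M$ of $A_a$. Second,
\[
\sum_a\dist\Big(y_{A_a},\sum_{T\in\cP_a}E_T\Big)\le U .
\]
Nothing is required of the other teams on the roster, which may be numerous and
arbitrarily placed.

\subsection{One round}

\begin{proposition}[Contraction]\label{prop:round}
Suppose that a round starts from a roster with error at most $U$.
\begin{enumerate}
\item[(a)] Its fit satisfies $\bar z-V\alpha^\star=\bar h$ for an expansion with
$\norm h_1\le64k^3U+32k^2N$.
\item[(b)] The next roster has error at most $U/4+2^{12}k^7N$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\cP^\circ=\bigcup_a\cP_a$. For each group, start with the teams of $\cP_a$
and the remaining singletons of $A_a$, and merge touching pairs for as long as
possible. At most $k^2+k\le m$ indices are involved, so the resulting sets are
teams. Call them \emph{blocks}. Each group has at most $m$ blocks, no two blocks
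touch, and $V\alpha^\star=\sum_Ky_K$, where $K$ runs over all blocks. For any
expansion $h$, put
\[
e_a(h)=\max_{j\in A_a}\max_{T\in\cT_j}\norm{\loc_T(h)} .
\]

\emph{Step 1: the convex fit.}
For vectors $u_K\in E_K$ in the blocks of one group,
\[
\Big\lVert\sum u_K\Big\rVert^2\ge\Big(\frac1m-\theta\Big)\Big(\sum\norm{u_K}\Big)^2
\ge\frac1{4k^2}\Big(\sum\norm{u_K}\Big)^2 .
\]
We can therefore write $V\alpha^\star=\bar g^\circ+\bar r^\circ$, with $g^\circ$
supported on $\cP^\circ$, with $r^\circ$ supported on blocks, and with
$W:=\norm{r^\circ}_1\le2kU$. Let $(b,g,f)$ solve \eqref{eq:fit}, and put
\[
H=\sum_{T\in\cP^\circ}\norm{g_T-g^\circ_T},\quad
J=\sum_{T\notin\cP^\circ}\norm{g_T},\quad F=\norm f_1,\quad
\mu=H+J+F+W .
\]
The triple $(\beta^\star,g^\circ,r^\circ)$ is feasible, so
\begin{equation}\label{eq:opt}
\frac J{2m}+F\le W+\frac H{2m}.
\end{equation}

The expansion $h'=g-g^\circ+f-r^\circ$ has $\norm{h'}_1\le\mu$. Its sum is
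\begin{equation}\label{eq:sum}
\bar z-V\alpha^\star=(\beta^\star-b)\tilde d+\xi,\qquad\norm\xi_*\le2\lambda .
\end{equation}
Lemma~\ref{lem:bal} gives $e:=\sum_ae_a(h')\le2k\theta\mu+N$.

No two roster teams touch. For $T\in\cP^\circ$ this implies
\[
g_T-g_T^\circ=\loc_T(h')-\loc_T(f-r^\circ).
\]
Each $\cP_a$ has at most $m$ teams, and no team touches teams from two different
$\cP_a$. Summing over $T$ gives $H\le m(e+F+W)$. Then \eqref{eq:opt} gives
$J/m+F\le3W+e$, and hence $\mu\le8m(W+e)$. Since $16km\theta\le1/2$,
\begin{equation}\label{eq:mu}
\mu\le16m(W+N)\le64k^3U+32k^2N .
\end{equation}
This proves (a).

\emph{Step 2: the error around each group.}
Let $z'$ be $z$ with its terms on $\cP^\circ$ set to zero. For each block put
\[
r_K=y_K-\sum_{T\in\cP^\circ,\ T\subseteq K}z_T,
\]
and let $h=z'-r$. The sum of $h$ is again \eqref{eq:sum}, and
$\norm{z'}_1+\norm r_1\le\mu$.

Let $\mu_a$ be the sum of $\norm{z'_T}+\norm{r_T}$ over teams within distance
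$4M$ of $A_a$. No team is counted for two groups, so $\sum_a\mu_a\le\mu$. Put
$\omega_a=e_a(h)+13\theta\mu_a$. By Lemma~\ref{lem:bal},
\begin{equation}\label{eq:omega}
\omega:=\sum_a\omega_a\le15k\theta\mu+N .
\end{equation}

\emph{Step 3: discarded indices have small load.}
Let $j$ be a discarded index within distance $2M+1$ of $A_a$. By the discarding
rule, there are indices $l_0,\dots,l_M$ such that $l_i$ is at distance $i$ from
$j$ and $\ell(l_i)\ge\ell(j)$.

A team is a clique, so it contributes to at most six of these loads. Every
contributing team is within distance $4M$ of $A_a$, and those in $\cP^\circ$
belong to $\cP_a$. At least $M+1-6m\ge M/2$ of the loads thus involve only
terms of $z'$. These loads sum to at most $6\mu_a$. Therefore
\begin{equation}\label{eq:load}
\ell(j)\le12\theta\mu_a .
\end{equation}

Call a block \emph{broken} if it contains a discarded index. An unbroken block
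lies in a single cell. Let $K$ be a broken block of group $a$, with discarded
index $j$. We have $r_K=\loc_K(z')-\loc_K(h)$, and every team touching $K$
contributes to $\ell(j)$. Hence
\begin{equation}\label{eq:broken}
\norm{r_K}\le\omega_a,\qquad \sum_{T\subseteq K}\norm{z_T}\le\omega_a,\qquad
\norm{y_K}\le2\omega_a .
\end{equation}

\emph{Step 4: cell sums are accurate.}
Let $C$ be a cell that meets $A_a$. Its members are within distance $2M$ of
$A_a$. Put $v=\sum_{S\subseteq C}h_S$. For any team $T\subseteq C$,
\[
\Pi_Tv=\loc_T(h)
-\Pi_T\sum_{\substack{S\text{ touches }T\\ S\not\subseteq C}}h_S
+\Pi_T\sum_{\substack{S\subseteq C\\ S\text{ does not touch }T}}h_S .
\]
The first term has norm at most $e_a(h)$, and the third at most $\theta\mu_a$.

Each team in the second sum contains an index outside $C$ that is adjacent to
$T$. Such an index is discarded. Fix one, say $j$, if the sum is nonempty. All
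teams touching $T$ are within distance $2$ of $j$. By \eqref{eq:load}, the terms
of $z'$ in the second sum contribute at most $12\theta\mu_a$. The terms of $r$
come from broken blocks of group $a$, so by \eqref{eq:broken} they contribute at
most $m\omega_a$.

Thus $\norm{\Pi_Tv}\le(m+1)\omega_a\le4k^2\omega_a$, and
\[
\norm v^2=\sum_{T\subseteq C}h_T^\top\Pi_Tv\le4k^2\mu_a\omega_a .
\]
Let $y^C$ be the sum of $y_K$ over the blocks contained in $C$. Then
$z_C-y^C-v$ is a sum of terms $z_T$ with $T$ inside broken blocks of group $a$.
By \eqref{eq:broken},
\[
\norm{z_C-y^C}\le2k\sqrt{\mu_a\omega_a}+m\omega_a .
\]

\emph{Step 5: the next roster.}
The vector $y^C$ lies in $E_{A_a\cap C}$, and $|A_a\cap C|\le k$. The choice of
$S_C$ therefore gives $\dist(y^C,E_{S_C})\le2\norm{z_C-y^C}$.

Take as the new $\cP_a$ the teams produced by the cells that meet $A_a$. There
are at most $k$ such cells. These teams therefore have at most $k^2$ members,
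all within distance $2M$ of $A_a$. Moreover, $y_{A_a}$ is the sum of the
corresponding $y^C$ and of the $y_K$ over the broken blocks of the group. By the
Cauchy--Schwarz inequality, the new error is at most
\[
\sum_a\Big\{2k\big(2k\sqrt{\mu_a\omega_a}+m\omega_a\big)+2m\omega_a\Big\}
\le4k^2\sqrt{\mu\omega}+8k^3\omega
\le\frac{\mu}{512k^3}+2056k^7\omega .
\]
By \eqref{eq:omega} and $\theta=2^{-25}k^{-11}$, this is at most
$\mu/(256k^3)+2056k^7N$. Now \eqref{eq:mu} gives (b).
\end{proof}

The empty roster has error at most
$\sqrt L\norm V\norm{\alpha^\star}\le2\sqrt L\,e^{2L}$. After $2L$ rounds the
error is $O(k^7N)$. The last fit therefore satisfies
\begin{equation}\label{eq:final}
V(\widehat\alpha-\alpha^\star)=\bar h\quad\text{for some $h$ with}\quad
\norm h_1\le\Lambda\pi L .
\end{equation}
This bound does not depend on the size of the direct effects or on the
conditioning of $Z$.

\section{Appendix D: Proof of Theorem~\ref{thm:main}}

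Write $x=Z\gamma^\star$.

\begin{lemma}[The flattened instrument]\label{lem:w}
We have $\rho(x)\ge\sqrt\I$. If $\rho(u),\rho(u')>0$, then
\[
w(u)^\top u\ge\rho(u)^2/2,\qquad \norm{w(u)-w(u')}\le2\norm{P_Z(u-u')} .
\]
\end{lemma}

\begin{proof}
The second constraint in $\cW$ says that $w^\top ZV^{-1}\bar h\le\tau\norm h_1$
for all $h$. The minimax theorem therefore gives
\[
\rho(x)=\inf_h\big\{\norm{x-ZV^{-1}\bar h}+\tau\norm h_1\big\}.
\]
Given $h$, remove its $q$ largest terms and call the rest $h'$. Then
\[
\norm{\bar h'}^2\le\Big\lVert\sum_T\Pi_T\Big\rVert\sum_T\norm{h'_T}^2
\le\tau^2\norm h_1^2/2 .
\]
Let $B$ be the union of $B^\star$ and the $q$ removed teams. Its size is
$O(L/\log L)\le\eta L$. By Lemma~\ref{lem:hom}(c),
\[
\sqrt\I\le\norm{(I-P_B)x}\le\norm{x-ZV^{-1}\bar h}+\sqrt2\norm{\bar h'} .
\]
This proves the first claim.

Let $w^*$ attain $\rho(u)$. Expanding
$\norm{u-w(u)}^2\le\norm{u-\rho(u)w^*}^2$ proves the second claim.

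Let $Q_r$ be the projection onto $r\cW$, and put $w=Q_ru$. Normal cones are
unchanged by scaling, so $Q_{r'}\{u+(r'/r-1)w\}=(r'/r)w$. Since $I-Q_{r'}$ is
nonexpansive,
\[
\norm{Q_{r'}u-w}\le|r'/r-1|\norm w\le|r'-r| .
\]
Both $Q_ru$ and $\rho(u)$ are $1$-Lipschitz functions of $P_Zu$. The third claim
follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:teams} there are $L^{1+o(1)}$ teams. They can be listed in
order of size by examining pairs. Each cell lies in a ball of radius $M$, so the
degree bound in the proof of that lemma leaves at most $\Lambda$ choices for
$S_C$. Each round thus requires a cone program of polynomial size and
polynomially many least-squares fits. On the event of Lemma~\ref{lem:hom}, a
suitable polynomial time limit is not reached.

Both $\norm{P_Z\epsilon}$ and $\norm{P_Z\nu}$ are $O_p(\sqrt L)$. Since
$\rho(x)\ge\sqrt\I\gg\sqrt L$, we have $\rho(d)/\rho(x)\to1$ in probability. Now
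\begin{equation}\label{eq:decomp}
\widehat w^\top d\,(\widehat\beta-\beta^\star)
=w(x)^\top\epsilon+\{\widehat w-w(x)\}^\top\epsilon
+\widehat w^\top Z(\alpha^\star-\widehat\alpha).
\end{equation}
The vector $w(x)$ is independent of $\epsilon$, so the first term is
$O_p\{\rho(x)\}$. The second is $O_p(L)$ by Lemma~\ref{lem:w}. By
\eqref{eq:final}, with probability tending to one the third is at most
$\rho(d)\tau\Lambda\pi L\le\rho(d)\Lambda\pi\sqrt L$ in absolute value. Dividing
by $\widehat w^\top d\ge\rho(d)^2/2$ proves (i).

Under the conditions of (ii),
\[
\norm{w(x)}\ge\frac{\rho(x)^2}{2\norm x}\ge\frac{\sqrt c}2\,\rho(x)\gg L,
\qquad \Lambda\pi\sqrt L\longrightarrow0 .
\]
The last two terms of \eqref{eq:decomp} are then $o_p(\norm{w(x)})$, and
$\norm{\widehat w}/\norm{w(x)}\to1$ in probability. Given $V$, the first term has
law $N(0,\sigma^2\norm{w(x)}^2)$. This proves (ii).
\end{proof}

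\section{Appendix E: Proof of Theorem~\ref{thm:hard}}

We use the following theorem of \citet{bellare1993}, in the form given by
\citet{arora1997}. A Boolean formula can be mapped in polynomial time to a set
system and an integer $K$ with two properties. If the formula is satisfiable,
some $K$ of the sets partition the ground set. If it is not, every cover uses at
least $2K$ sets.

The composition step below follows \citet{arora1997}. Random combinations of
equations were used to amplify such gaps by \citet{feldman2009} and
\citet{guruswami2009}. The use of a pair of formulas goes back to
\citet{even1984}.

\begin{proof}
It suffices to decide which of two formulas $\phi_0,\phi_1$ is satisfiable when
exactly one of them is. Indeed, we can then fix the variables of a satisfiable
formula one at a time, since either answer is acceptable when both restrictions
are satisfiable. The final assignment can be checked.

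\emph{Step 1: composition.}
Form the two set systems. By taking disjoint copies and repeating sets, we may
assume that they have the same $K$ and the same large number $s$ of sets. We may
also assume that in each system there are real weights on the sets that sum to
one at every ground element. Otherwise Gaussian elimination already shows that
the corresponding formula is unsatisfiable.

For each system take an $s$-ary tree of depth $t$, and identify the children of
each vertex with the sets. Consider real labelings of the vertices with the
following property. At each internal vertex, and for each ground element, the
labels of the children containing that element sum to the label of the vertex.

Put $Q=2s^t$. Let $\cA(r_0,r_1)\subseteq\R^Q$ be the set of leaf vectors of such
labelings with root labels $r_0,r_1$. It is a translate of the subspace
$\cA(0,0)$. Suppose that $\phi_\beta$ is the satisfiable formula. Then:
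\begin{enumerate}
\item[(a)] $\cA(1-\beta,\beta)$ contains a zero-one vector $u^\star$ with $K^t$
ones.
\item[(b)] Every $u\in\cA(1,-1)$ has at least $(2K)^t$ entries of magnitude at
least $s^{-t}$.
\end{enumerate}
For (a), use the partition at every vertex labeled one. For (b), consider a
vertex with label $r\ne0$ in the tree of the unsatisfiable formula. Its children
with labels of magnitude at least $|r|/s$ form a cover, so there are at least
$2K$ of them.

\emph{Step 2: random combinations.}
Choose an integer $C$ with $1-e^{-C}-1/C>\eta$. Define a random linear form on
$\R^Q$ as a sum of $\lceil CQ/(2K)^t\rceil$ independent terms. Each term is a
uniformly chosen coordinate times a uniformly chosen element of
$\{1,\dots,C\}$.

This form is nonzero at $u^\star$ with probability at most $(C+1)2^{-t}$. At any
$u\in\cA(1,-1)$, it includes a large entry with probability at least
$1-e^{-C}$. Given everything else, at most one value of that entry's coefficient
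makes the form smaller than $s^{-t}/2=1/Q$ in magnitude. The form therefore has
magnitude at least $1/Q$ with probability at least $1-e^{-C}-1/C$.

Let $F$ be a matrix whose $L=Q^2$ rows are independent forms of this kind. For
each $u$, the forms of magnitude at least $1/Q$ at $u$ make up a union of two
halfspaces. This class of events has VC dimension $O(Q)$, so its empirical
frequencies have uniform error $O_p(\sqrt{Q/L})$. Combining this with a Chernoff
bound at $u^\star$, the following hold with probability tending to one:
\begin{itemize}
\item $Fu^\star$ has at most $2(C+1)2^{-t}L$ nonzero entries;
\item for every $u\in\cA(1,-1)$, more than $\eta L$ entries of $Fu$ have
magnitude at least $1/Q$.
\end{itemize}

\emph{Step 3: the IV model.}
Let $Z$ be $L^3$ times the projection onto the orthogonal complement of
$F\cA(0,0)$. By linear algebra, compute $\Gamma\in F\cA(1,0)$ and
$\gamma^\star\in F\cA(1,-1)$. Generate
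\[
d=Z\gamma^\star,\qquad y=Z\Gamma+\epsilon .
\]
None of this requires knowledge of $\beta$.

Since $\Gamma-\beta\gamma^\star\in F\cA(1-\beta,\beta)$, the data follow the IV
model with $\beta^\star=\beta$ and $\alpha^\star=Fu^\star$. The norms of $Z$ and
$\alpha^\star$ are polynomial in $L$. For $|B|\le\eta L$,
\[
\norm{(I-P_B)Z\gamma^\star}=L^3\min_{u\in\cA(1,-1)}\norm{(Fu)_{B^c}}\ge L^3/Q,
\]
so $\I\ge L^5$. If $2(C+1)2^{-t}\le\pi$, the estimator therefore reveals $\beta$
with probability at least $2/3-o(1)$. Independent repetition makes the error
probability negligible.

For (i), a large constant $t$ suffices, and $L$ is polynomial in $s$. For (ii),
take $t=\lceil(\log s)^{20}\rceil$. Then $\log L$ has order $(\log s)^{21}$, so
$L$ is quasi-polynomial in $s$ and $(\log L)^{0.95}=o(t)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Alberding and Breheny(2026)]{alberding2026}
S.~Y. Alberding and P. Breheny. A novel approach to instrumental variable
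estimation: TEAM-IV. arXiv:2607.28289, 2026.

\bibitem[Andrews(1999)]{andrews1999}
D.~W.~K. Andrews. Consistent moment selection procedures for generalized method
of moments estimation. \emph{Econometrica}, 67, 1999.

\bibitem[Arora et~al.(1997)]{arora1997}
S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima
in lattices, codes, and systems of linear equations. \emph{J. Comput. System
Sci.}, 54, 1997.

\bibitem[Auderset et~al.(2005)]{auderset2005}
C. Auderset, C. Mazza, and E.~A. Ruh. Angular Gaussian and Cauchy estimation.
\emph{J. Multivariate Anal.}, 93, 2005.

\bibitem[Bellare et~al.(1993)]{bellare1993}
M. Bellare, S. Goldwasser, C. Lund, and A. Russell. Efficient probabilistically
checkable proofs and applications to approximation. In \emph{STOC}, 1993.

\bibitem[Cand\`es and Plan(2009)]{candes2009}
E.~J. Cand\`es and Y. Plan. Near-ideal model selection by $\ell_1$ minimization.
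\emph{Ann. Statist.}, 37, 2009.

\bibitem[Cand\`es and Tao(2007)]{candes2007}
E.~J. Cand\`es and T. Tao. The Dantzig selector: statistical estimation when $p$
is much larger than $n$. \emph{Ann. Statist.}, 35, 2007.

\bibitem[Chandrasekaran et~al.(2025)]{chandrasekaran2025}
G. Chandrasekaran, R. Meka, and K. Stavropoulos. Sparse linear regression is
easy on random supports. arXiv:2511.06211, 2025.

\bibitem[Cohen and Peng(2015)]{cohen2015}
M.~B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In \emph{STOC},
2015.

\bibitem[Even et~al.(1984)]{even1984}
S. Even, A.~L. Selman, and Y. Yacobi. The complexity of promise problems with
applications to public-key cryptography. \emph{Inform. Control}, 61, 1984.

\bibitem[Feldman et~al.(2009)]{feldman2009}
V. Feldman, P. Gopalan, S. Khot, and A.~K. Ponnuswami. On agnostic learning of
parities, monomials, and halfspaces. \emph{SIAM J. Comput.}, 39, 2009.

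\bibitem[Forster(2002)]{forster2002}
J. Forster. A linear lower bound on the unbounded error probabilistic
communication complexity. \emph{J. Comput. System Sci.}, 65, 2002.

\bibitem[Guo et~al.(2018)]{guo2018}
Z. Guo, H. Kang, T.~T. Cai, and D.~S. Small. Confidence intervals for causal
effects with invalid instruments by using two-stage hard thresholding with
voting. \emph{J. R. Stat. Soc. B}, 80, 2018.

\bibitem[Guruswami and Raghavendra(2009)]{guruswami2009}
V. Guruswami and P. Raghavendra. Hardness of learning halfspaces with noise.
\emph{SIAM J. Comput.}, 39, 2009.

\bibitem[Kang et~al.(2016)]{kang2016}
H. Kang, A. Zhang, T.~T. Cai, and D.~S. Small. Instrumental variables estimation
with some invalid instruments and its application to Mendelian randomization.
\emph{J. Amer. Statist. Assoc.}, 111, 2016.

\bibitem[Kang et~al.(2022)]{kang2022}
H. Kang, Y. Lee, T.~T. Cai, and D.~S. Small. Two robust tools for inference
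about causal effects with invalid instruments. \emph{Biometrics}, 78, 2022.

\bibitem[Kelner et~al.(2023)]{kelner2023}
J. Kelner, F. Koehler, R. Meka, and D. Rohatgi. Feature adaptation for sparse
linear regression. In \emph{NeurIPS}, 2023.

\bibitem[Kotekal and Gao(2024)]{kotekal2024}
S. Kotekal and C. Gao. Optimal estimation of the null distribution in
large-scale inference. arXiv:2401.06350, 2024.

\bibitem[Ledoux and Talagrand(1991)]{ledoux1991}
M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Lin et~al.(2024)]{lin2024}
Y. Lin, F. Windmeijer, X. Song, and Q. Fan. On the instrumental variable
estimation with many weak and invalid instruments. \emph{J. R. Stat. Soc. B},
86, 2024.

\bibitem[Tropp(2012)]{tropp2012}
J.~A. Tropp. User-friendly tail bounds for sums of random matrices.
\emph{Found. Comput. Math.}, 12, 2012.

\bibitem[Windmeijer et~al.(2021)]{windmeijer2021}
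F. Windmeijer, X. Liang, F.~P. Hartwig, and J. Bowden. The confidence interval
method for selecting valid instrumental variables. \emph{J. R. Stat. Soc. B},
83, 2021.

\end{thebibliography}

\end{document}
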